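# Limits of Local Computation on Mini-Batches in Distributed Bayesian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip-based Bayesian learning, an agent can reuse one mini-batch for many local Langevin steps. For such an algorithm, Bhar, Bai, George and Busart report a Kullback–Leibler (KL) error of order $k^{-\delta}$, $\delta<1$, after $k$ cycles. They assume Lipschitz gradients, a log-Sobolev inequality, and gradient noise whose second moment is bounded on average. Known lower bounds leave room for the rate $k^{-2}$. We prove that the exponent cannot exceed $1$, for any algorithm, any graph and any amount of local computation. Suppose that each of $n$ agents has noise variance at most $\sigma^2$ on average under the posterior. Let $\rho$ be the log-Sobolev constant, $\kappa$ the condition number, and $s=n^2\sigma^2/(\rho k)$. When $\kappa$ and the dimension are at least of order $\log^2(1/s)$, the minimax KL error is $\kappa s/\log^2(1/s)$, up to absolute constants. With $r$ averaged moments, the optimal exponent is $r/2$ for every $r\ge2$. The upper bounds rest on a dimension-free inequality that controls the KL divergence between two posteriors using only the region where they overlap.

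## I. Introduction

Distributed Langevin algorithms let a network sample a posterior whose data are spread among its agents [2]. Bhar, Bai, George and Busart [1] proposed an asynchronous version. In each cycle two neighbors fuse their samples, each loads a mini-batch, and each reuses it for $T$ local steps. With step sizes of order $k^{-\delta}$, $\delta<1$, they report KL error $O(k^{-\delta})$. Their noise hypothesis is weak. It bounds the second moment after averaging over the random iterate, so the variance may be very large in regions that are rarely visited.

There is reason to expect a better rate. Stochastic gradient Langevin dynamics [3] has KL error quadratic in the step size under bounded noise and additional smoothness [4]; see also [5], [7]. For strongly convex energies and noise that is Lipschitz in mean square, Paulin and Whalley [6] bound its Wasserstein bias by the step size under four moments, and by its square root under two.

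Lower bounds for arbitrary stochastic gradient samplers are studied in [8]–[10]. The closest to this paper is due to Chen, Chewi, Daskalakis and Rakhlin [9, Proposition 4.1]. With variance bounded at every point, they show that the total variation error after $k$ queries is $\Omega(1/k)$. Pinsker's inequality turns this into a KL error of $\Omega(k^{-2})$. To our knowledge, no stronger rate was known for the larger class with averaged variance.

In this paper, we determine the optimal exponent for that class, allowing unlimited computation on each mini-batch and unlimited messages. The exponent is $1$, the value that [1] approaches. The hard posteriors are strongly log-concave. We also find the dependence on the condition number and the optimal exponent under higher moments. Finally, we give hard instances on which the noise hypothesis of [1] holds along the iterates of its own algorithm.

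Several ingredients are borrowed. Hiding information in a rare sample is the device of [9]. There it shifts a Gaussian, whereas here it erects a wall in the tail of one. Our sampler combines a median over groups [11], fitting by Fisher divergence in the spirit of [12], and rejection sampling with a Poisson product [9], [13]. The capacity form of the log-Sobolev inequality is classical [14], [15]. The main new elements are the wall construction and Lemma 3.

Section II describes the model, and Section III the hard instances and the sampler. Section IV states the results and Section V concludes. All proofs are in Section VI.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $\gamma=\mathcal N(0,I_d)$, and TV is total variation. Measures are identified with their densities. We write $h(x,y)=x\log(x/y)-x+y\ge0$, so that $\mathrm{KL}(\nu\|\mu)=\int h(\nu,\mu)$. Constants $c,C>0$ are absolute unless stated otherwise, and $\asymp$ means equality up to such constants.

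## II. Preliminaries

### A. Bayesian inference

Agent $i\in\{1,\dots,n\}$ has a local energy $E_i$ on $\mathbb R^d$, made of its negative log-likelihood and its share of the prior. The target is $p^*\propto e^{-E}$, where $E=\sum_iE_i$.

### B. Gossip-based protocol

The agents form a connected graph. In each cycle, independently, a uniformly chosen agent contacts a uniformly chosen neighbor. Hence agent $i$ is active with a fixed probability $p_i\ge1/n$. On a regular graph, $p_i=2/n$.

### C. Stochastic gradient

Each active agent loads a fresh mini-batch. For agent $i$, this is an independent copy of a random $C^1$ function $\widehat E_i$, independent of the gossip, with

$$\mathbb E\widehat E_i(w)=E_i(w),\qquad \mathbb E\nabla\widehat E_i(w)=\nabla E_i(w).$$

Its noise is $\zeta_i(w)=\nabla\widehat E_i(w)-\nabla E_i(w)$.

In [1], the two active agents first replace their samples by fixed linear combinations. Each then repeats

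$$w\leftarrow w-\frac{n\alpha_k}{p_i}\nabla\widehat E_i(w)+n\sqrt{\alpha_k}\,v \tag{1}$$

$T$ times, with the same $\widehat E_i$ and fresh $v\sim\gamma$. The step size $\alpha_k$ depends only on the gossip history.

## III. Methodology

Let $\mathcal H_k$ record the active pairs of the first $k$ cycles and all $2k$ functions loaded in them. An *algorithm* is any randomized map from $\mathcal H_k$ to a point $w\in\mathbb R^d$. It may depend on $k$, the graph and the parameters in Section IV, but it sees the energies only through $\mathcal H_k$. This covers (1) with any step sizes and any $T$, whether the output is one agent's sample or the network average.

**Hard instances.** Start from a Gaussian prior and uninformative data. Then add a rare record whose energy is a convex wall across a tail half-space. The posterior seldom enters the wall, so this record contributes little to the averaged variance. An algorithm that has not loaded the record does enter the wall, and the KL divergence charges it the wall's height.

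**Matching sampler.** Let $\mathcal P$ be the set of densities satisfying Assumptions 1, 2 and 4 below, and fix $q_0\in\mathcal P$. The moment order $r$ and the noise level $s$ are also defined below.

**Algorithm 1: Pool, fit and correct**

1. Put $B=\lfloor k/(24n)\rfloor$. Each agent splits its first $3B$ mini-batches into three equal groups. If $r>2$, it forms $N=\lceil C_r\log k\rceil$ further groups of size $\lfloor 3B/N\rfloor$ from its next $3B$ mini-batches.
2. The agents flood their group averages. Agent 1 sums them over agents, obtaining independent unbiased estimates $G_1,G_2,\dots$ of $E$. If anything is missing at cycle $k$, it outputs a draw from $q_0$.
3. For $q\in\mathcal P$ and $j=1,2,3$, set
$$I_j(q)=\int\|\nabla G_j+\nabla\log q\|^r\,dq.$$
Choose $q$ whose median $\operatorname{med}_jI_j(q)$ is within $s^{r/2}$ of the infimum. If $r=2$, output a draw from $q$.
4. If $r>2$, draw $y\sim q$ and repeat the following trial until acceptance.
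   - Draw $x\sim q$ and $K\sim\mathrm{Poisson}(10)$.
   - For each of $K$ unused estimates $G$, let $Y$ be $G(x)-G(y)+\log q(x)-\log q(y)$, clipped to $[-5,5]$.
   - Accept and output $x$ with probability $\prod(5-Y)/10$.

   If the estimates run out, output a fresh draw from $q$.

Algorithm 1 is not efficient in computation or message length. Its purpose is to show how tight the lower bounds are.

## IV. Theoretical results

We use the following assumptions.

**Assumption 1.** $\nabla E$ is $\bar L$-Lipschitz.

**Assumption 2.** $p^*$ satisfies the log-Sobolev inequality (LSI) $\operatorname{Ent}_{p^*}(\varphi^2)\le\frac2\rho\int\|\nabla\varphi\|^2dp^*$.

**Assumption 3.** For some $r\ge2$ and every $i$, $\;\mathbb E\int\|\zeta_i\|^r\,dp^*\le\sigma^r$.

**Assumption 4.** The algorithm knows a law $\mu_0$ with $\mathrm{TV}(\mu_0,p^*)\le1/16$.

Assumptions 1 and 2 are made in [1]. Assumption 3 with $r=2$ is the stationary form of its noise hypothesis, which requires $\mathbb E\|\zeta_i\|^2\le C_\zeta$ at the iterates. If the iterates converge in law to $p^*$, Fatou's lemma gives Assumption 3 with $\sigma^2=C_\zeta$. Theorem 4 treats the hypothesis at the iterates themselves. Assumption 4 grants a completed burn-in. It strengthens the lower bounds, and Section IV-D shows that the upper bounds need something of this kind.

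Set

$$\kappa=\frac{\bar L}{\rho},\qquad s=\frac{n^2\sigma^2}{\rho k}.$$

We study two minimax errors over the instances satisfying Assumptions 1–4:

$$\mathcal R_k=\sup_{\mu_0}\inf_{\rm alg}\sup_{\rm inst}\mathrm{KL}(\operatorname{Law}(w)\|p^*),\qquad
\mathcal R_k^{\rm c}=\sup_{\mu_0}\inf_{\rm alg}\sup_{\rm inst}\mathbb E\,\mathrm{KL}(\operatorname{Law}(w\mid\mathcal H_k)\|p^*).$$

The first uses the criterion of [1]. The second is relevant when many chains share the same gossip and mini-batches. By convexity, $\mathcal R_k\le\mathcal R_k^{\rm c}$.

### A. Second moments

Below, $s_0$ is a small absolute constant, $C_0$ is a large one, and $k_0(n)$ depends only on $n$.

**Condition 1.** $\kappa\ge2$, $\;0<s\le s_0$ and $\kappa s\le1$.

**Condition 2.** $d\ge C_0\log^2(1/s)$.

**Condition 3.** $k\ge k_0(n)\log(\kappa d/s)$.

Condition 2 leaves enough directions to hide the wall. Condition 3 gives information time to cross the graph.

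**Theorem 1.** *Let $r=2$ and suppose that Condition 1 holds. On every connected graph and in every dimension,*

$$\mathcal R_k\ge \frac{cs}{\log^2(1/s)},\qquad \mathcal R_k^{\rm c}\ge cs. \tag{2}$$

*If Condition 2 also holds, then*

$$\mathcal R_k\ge\frac{c\,\kappa s}{\log^2(1/s)}. \tag{3}$$

*The hard instances have a Gaussian prior and convex mini-batch energies.*

**Theorem 2.** *Let $r=2$ and suppose that Conditions 1 and 3 hold. On every connected graph and in every dimension, Algorithm 1 gives*

$$\mathcal R_k^{\rm c}\le Cs\Big(1+\frac{\kappa}{\log^2(1/s)}\Big). \tag{4}$$

Under Conditions 1–3, the right side of (4) is therefore the exact order of $\mathcal R_k^{\rm c}$. If also $\kappa\ge\log^2(1/s)$, then

$$\mathcal R_k\asymp\frac{\bar Ln^2\sigma^2}{\rho^2\,k\,\log^2(1/s)}.$$

If instead all parameters are fixed and $k\to\infty$, then $\mathcal R_k^{\rm c}=\Theta(1/k)$ and $\mathcal R_k=k^{-1+o(1)}$.

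### B. Higher moments

The next result shows how much the noise hypothesis must be strengthened to obtain a given exponent.

**Theorem 3.** *Fix $r\ge2$, a connected graph, $d\ge1$, $\sigma,\rho>0$ and $\bar L\ge2\rho$. With constants depending on these parameters, for all large $k$,*

$$\frac{c}{k^{r/2}(\log k)^{2r+2}}\le\mathcal R_k\le C\Big(\frac{\log k}{k}\Big)^{r/2}.$$

In particular, no algorithm attains the rate $k^{-2}$ with fewer than four averaged moments.

### C. Noise measured at the iterates

Besides mini-batch noise, [1] bounds the gossip noise $\xi(w)=\nabla E(w)-\sum_{i\text{ active}}\nabla E_i(w)/p_i$.

**Theorem 4.** *Fix a connected regular graph and $d\ge2$. Run the algorithm of [1], with any fixed parameters, from independent standard Gaussian samples. There are $c,C_\zeta>0$, depending only on $d$ and $T$, such that for every large $k$ there are two instances with the following properties.*

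- *Each $\nabla E_i$ is $3/(2n)$-Lipschitz, $p^*$ satisfies LSI with $\rho=1/2$, and $\xi\equiv0$.*
- *$\mathbb E\|\zeta_i\|^2\le C_\zeta$ at every gradient evaluation that this algorithm makes in its first $k$ cycles.*
- *Every algorithm has KL error at least $c\,k^{-1-5/(d-1)}$ after $k$ cycles on one of the two instances.*

Thus the hypotheses of [1] cannot give an exponent above $1$ in all dimensions, even with a different algorithm and dimension-dependent constants.

### D. Discussion on results

Assumption 4 cannot simply be dropped. Take $r=2$ and $p_\pm=\mathcal N(\pm b,1)$. In both instances let the mini-batch be $-\frac1n\log(p_++p_-)$ with probability $1-\varepsilon$, and choose its other value to restore unbiasedness. The averaged variance is at most $4b^2\varepsilon^{-1}\int\min(p_+,p_-)$. As $b\to\infty$ we may therefore let $\varepsilon\to0$. The instances become indistinguishable while their means separate, so the minimax error is infinite.

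Our lower bounds are minimax statements, and their instances depend on $k$. The instances of Theorem 1 correspond to data sets with at least of order $k$ records. As in [1], smoothness is required of the full energies, and not of the rescaled mini-batches. For bounded $\kappa$, a factor $\log^2k$ remains between our bounds on $\mathcal R_k$ when $r=2$. We do not claim that the term $5/(d-1)$ in Theorem 4 is optimal.

## V. Conclusions

When mini-batch variance is bounded only on average, the best KL convergence exponent is $1$. Local computation, longer messages and better connectivity cannot raise it. Higher averaged moments can, and $r$ of them give exponent exactly $r/2$. It remains open whether an efficient gossip algorithm attains (4).

## VI. Supplementary Material

In the proofs of Theorems 1–3 we rescale $w$ so that $\rho=1$. This leaves $\kappa$ and $s$ unchanged. We use two standard facts [15]: a $\rho$-strongly log-concave law satisfies LSI with constant $\rho$, and LSI with $\rho=1$ implies the Poincaré inequality $\operatorname{Var}\varphi\le\mathbb E\|\nabla\varphi\|^2$. Lemmas 1–3 are in Section VI-E.

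### A. Proof of Theorem 1

Take $\mu_0=\gamma$. Put $\lambda=1$ for (2) and $\lambda=\kappa-1$ for (3).

*Parameters.* Let $m$ be the standard Gaussian mass of $(R,\infty)$. Choose $R\ge1$ so that $m\min(R^2,\lambda)=c_1s$, where $c_1$ is a small absolute constant fixed below. Since $m\le c_1s\le mR^2$, we have $R^2\asymp\log(1/s)$. Moreover, $R$ is large when $s_0$ is small. Set

$$\eta=\lambda/R^2,\qquad\theta=\min(\eta,1),\qquad\text{so that}\quad mR^2\theta=c_1s. \tag{5}$$

*The wall.* Let $\Psi$ be the $C^1$ function that vanishes on $(-\infty,0]$ and satisfies

$$\Psi''(y)=\min\{\eta,\,2/\cos^2y\}\ \text{ on }(0,\pi/2),\qquad\Psi''(y)=\eta\ \text{ on }(\pi/2,\infty).$$

Then $\Psi(y)\le\eta y^2/2$. For $y\ge3$ we have $\Psi(y)\ge\eta(3-\pi/2)^2/2\ge\eta$. We claim that

$$\int_0^\infty\Psi'(y)^2e^{-\Psi(y)}e^{-y}dy\le C\theta^2. \tag{6}$$

If $\eta\le2$, then $\Psi'(y)=\eta y$ and (6) is immediate. If $\eta>2$, define $y_0\in(0,\pi/2)$ by $\cos^2y_0=2/\eta$. On $[0,y_0]$ we have $\Psi=-2\log\cos y$, so $\Psi'^2e^{-\Psi}=4\sin^2y\le4$. At $y_0+t$ with $t\ge0$,

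$$\Psi'\le\sqrt{2\eta}+\eta t,\qquad e^{-\Psi}\le(2/\eta)e^{-\eta t^2/2}.$$

Hence $\Psi'^2e^{-\Psi}\le C$ everywhere, which proves (6).

For a unit vector $u$, define

$$W_u(w)=\Psi\big(R(\langle u,w\rangle-R)\big),\qquad p_u=Z^{-1}e^{-W_u}\gamma.$$

The function $W_u$ is convex with $\lambda$-Lipschitz gradient, so Assumptions 1 and 2 hold.

By Mills' ratio, under $\gamma$ the variable $y=R(\langle u,w\rangle-R)$ has density at most $2me^{-y}$ on $y>0$. Since $1-e^{-\Psi}\le\min(1,\eta y^2/2)$, it follows that $Z\ge1-2m\theta$. In particular, $\mathrm{TV}(p_u,\gamma)\le1-Z\le1/16$. By (5) and (6), for small $c_1$,

$$\int\|\nabla W_u\|^2dp_u\le CmR^2\theta^2\le\theta s/32. \tag{7}$$

Put $x_0=R+3/R$, $\;A_u=\{\langle u,w\rangle\ge x_0\}$ and $a=\gamma(A_u)$. Mills' ratio gives $a\ge cm$. Therefore

$$p_u(A_u)\le ae^{-\eta}/Z\le ae^{-\eta/2},\qquad a\theta\eta\ge c\lambda s/R^4. \tag{8}$$

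*The instances.* In the null instance every mini-batch equals $\|w\|^2/(2n)$, and $p^*=\gamma$. Put $\varepsilon=\theta/(32k)$. In instance $u$, every agent has

$$\widehat E_i(w)=\frac{\|w\|^2}{2n}+\frac{X}{n\varepsilon}W_u(w),\qquad X\sim\mathrm{Bernoulli}(\varepsilon). \tag{9}$$

Then $p^*=p_u$. By (7), the averaged variance is at most $\theta s/(32n^2\varepsilon)=\sigma^2$, so Assumption 3 holds.

Fix an algorithm, with output laws $\nu_0$ and $\nu_u$. In instance $u$, all $2k$ variables $X$ vanish with probability at least $1-\theta/16$. Conditionally on this event, $\mathcal H_k$ has its null distribution. Thus

$$\nu_u\ge(1-\theta/16)\nu_0,$$

and Lemma 1 applies to $A_u$.

If $\eta\le1$, either alternative of Lemma 1 gives error at least $ca\theta\eta$. By (8), this proves the first bound in (2), and it proves (3) when $\eta\le1$. If $\eta>1$ and alternative (ii) holds for some $u$, then (3) follows in the same way.

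*The algorithm cannot avoid every wall.* In the remaining case, $\nu_0(A_u)<7a/8$ for all $u$. Let $O=\{\|w\|^2\ge d-10\sqrt d\}$. Chebyshev's inequality gives $\gamma(O)\ge0.98$.

Fix $w\in O$ and let $u$ be uniform on the sphere. Then $\langle u,w\rangle$ has the law of $\|w\|g_1/\|g\|$ with $g\sim\gamma$. Condition 2 makes $x_0^2/\sqrt d$ as small as we wish. Consider the independent events

$$\sum_{j\ge2}g_j^2\le d+10\sqrt d,\qquad x_0(1+21/\sqrt d)\le g_1\le x_0+1.$$

Together they give $\|w\|^2/\|g\|^2\ge1-21/\sqrt d$, and hence $\|w\|g_1/\|g\|\ge x_0$. The first event has probability at least $0.98$. The second has probability at least $a(1-42x_0^2/\sqrt d-e^{-x_0})\ge0.98a$.

Consequently $\mathbb P_u(w\in A_u)\ge0.96a$ for every $w\in O$. Averaging $\nu_0(A_u)<7a/8$ over $u$ gives $\nu_0(O)\le0.92$. Pinsker's inequality yields $\mathrm{KL}(\nu_0\|\gamma)\ge c$. Since $\kappa s\le1$, this completes the proof of (3).

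*The conditional error.* Put $b^2=s/8$ and consider the two instances

$$\widehat E_i(w)=\|w\|^2/(2n)-(\pm b/n+\sigma g)w_1,\qquad g\sim\mathcal N(0,1).$$

Their posteriors $p_\pm=\mathcal N(\pm be_1,I_d)$ and their noise satisfy the assumptions. The KL divergence between the two laws of $\mathcal H_k$ is $4b^2/s=1/2$, so these laws overlap in mass at least $1/2$. If $\nu$ has first-coordinate mean $z$, then

$$\mathrm{KL}(\nu\|p_+)+\mathrm{KL}(\nu\|p_-)\ge\tfrac12(z-b)^2+\tfrac12(z+b)^2\ge b^2.$$

The two conditional errors therefore sum to at least $b^2/2=s/16$. ∎

### B. Proof of Theorem 2

Let $\Phi$ be as in Lemma 3. Any two members of $\mathcal P$ are within total variation $1/8$, so that lemma applies to them.

*Flooding.* Each agent needs at most $k/(4n)$ mini-batches. By a Chernoff bound, it has them by cycle $k/2$ except with probability $e^{-ck/n}$. Each edge is active with probability at least $n^{-2}$ per cycle. Divide the remaining cycles into $n$ equal blocks. Flooding succeeds if every edge is active in every block. Thus Step 2 fails with probability at most $C_ne^{-k/C_n}$, and this event is independent of the agents' mini-batch sequences.

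Integration by parts gives $\int\|\nabla\log q\|^2dq\le\kappa d$ for every $q\in\mathcal P$. Hence $J_2(p^*,q_0)\le4\kappa d$, and Lemma 3 gives $\mathrm{KL}(q_0\|p^*)\le C\kappa^2d$. By Condition 3, failure contributes at most $Cs$ to the error.

*Fitting.* Let $M=\operatorname{med}_jI_j(p^*)$. At least two indices satisfy $I_j(p^*)\le M$, and at least two satisfy $I_j(q)\le M+s^{r/2}$. Some index satisfies both. For that index, write

$$\nabla\log(q/p^*)=(\nabla G_j+\nabla\log q)-(\nabla G_j+\nabla\log p^*).$$

Integrating against $\min(p^*,q)$ gives, for any $r\ge2$,

$$J_r(p^*,q)\le2^{r-1}(2M+s^{r/2}). \tag{10}$$

Now take $r=2$. Independence and unbiasedness give $\mathbb EI_j(p^*)\le n\sigma^2/B\le48s$. The three groups are independent, so

$$\mathbb P(M>t)\le3(48s/t)^2,\qquad\text{and hence}\qquad\mathbb E(M/s)^{3/2}\le C.$$

The function $\Phi$ is increasing. For $A\ge1$ it satisfies $\Phi(As)\le A(1+\log A)^2\Phi(s)\le CA^{3/2}\Phi(s)$. Lemma 3 and (10) now yield

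$$\mathbb E\,\mathrm{KL}(q\|p^*)\le C\,\mathbb E\,\Phi(4M+2s)\le C\Phi(s),$$

which proves (4). ∎

### C. Proof of Theorem 3

Constants here may depend on the fixed parameters.

*Lower bound.* Put $\Lambda=\sqrt k\log^2k$. Use the wall $W=W_{e_1}$ with $\lambda=1$, but choose $R$ so that $m=c_2\Lambda^{-r}$. Then $R^2\asymp\log k$, $\;\theta=\eta=R^{-2}$ and $W(w)=(w_1-R)_+^2/2$. The bounds $Z\ge1-2m\theta$, $\;a\ge cm$ and $p_{e_1}(A_{e_1})\le ae^{-\eta/2}$ still hold.

Agent 1 has mini-batches $\|w\|^2/(2n)+S\Lambda W(w)$ with $S\in\{-1,1\}$. All other agents have $\|w\|^2/(2n)$. In the null instance $\mathbb ES=0$, and in the alternative $\mathbb ES=1/\Lambda$. The posteriors are $\gamma$ and $p_{e_1}$. In both instances $\|\zeta_1\|\le2\Lambda(w_1-R)_+$. Its averaged $r$-th moment is at most $C\Lambda^rm$, which is at most $\sigma^r$ for small $c_2$.

Agent 1 loads at most $k$ signs. The likelihood ratio of $\mathcal H_k$ is

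$$\prod_j(1+S_j/\Lambda)\ge\exp\Big(\Lambda^{-1}\sum_jS_j-k\Lambda^{-2}\Big).$$

Under the null, Hoeffding's inequality, applied conditionally on the gossip, gives $\sum_jS_j\ge-\sqrt{2rk\log k}$ except with probability $k^{-r}$. On this event the ratio is at least $1-O(\log^{-3/2}k)\ge1-\theta/16$. Also $k^{-r}\le\theta a/16$ for large $k$. Lemma 1 therefore gives error at least $cm/R^4$, which is the stated bound.

*Upper bound.* The case $r=2$ follows from Theorem 2, so let $r>2$. Failure of flooding again contributes an exponentially small error.

Let $G$ be an estimate built from $B'$ mini-batches per agent. The Marcinkiewicz–Zygmund inequality, applied at each point and then integrated, gives

$$\mathbb E\int\|\nabla G-\nabla E\|^rdp^*\le C(B')^{-r/2}. \tag{11}$$

Together with (10), this shows that $J=J_r(p^*,q)$ satisfies $\mathbb EJ\le Ck^{-r/2}$.

Condition on $q$. Put $f=\log(q/p^*)$ and $\Gamma=\{|f|\le2\}$. Lemma 3 gives

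$$p^*(\Gamma^c)+q(\Gamma^c)+\int_{f>2}f\,dq\le CJ. \tag{12}$$

Let $\bar Y(x,y)\in[-5,5]$ be the mean of the clipped variable in Step 4. By the Poisson generating function, a trial accepts $x$ with probability $e^{-5-\bar Y(x,y)}\ge e^{-10}$. With unlimited estimates, the output given $y$ would have law

$$\nu_y(x)\propto q(x)e^{-\bar Y(x,y)},\qquad\nu_y\le e^{10}q.$$

Geometric and Poisson tail bounds show that, for large $C_r$, the estimates run out with probability at most $k^{-r}$. The actual output law $\nu$ given $q$ therefore satisfies

$$\nu\le Cq,\qquad\mathrm{TV}(\nu,p^*)\le k^{-r}+\int\mathrm{TV}(\nu_y,p^*)\,dq(y). \tag{13}$$

Write $\Delta=G-E$. Before clipping, $Y$ equals $f(x)-f(y)+\Delta(x)-\Delta(y)$. For $x,y\in\Gamma$, clipping moves it by at most $(|\Delta(x)-\Delta(y)|-1)_+$. Hence

$$e(x,y):=|\bar Y(x,y)-f(x)+f(y)|\le\mathbb E|\Delta(x)-\Delta(y)|^r.$$

On $\Gamma$ we have $q\le e^2p^*$. Apply Lemma 2(ii) to the positive and negative parts of $\Delta$ minus its $p^*$-median, and then use (11). This gives

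$$\iint_{\Gamma\times\Gamma}e(x,y)\,dq(x)\,dq(y)\le C(N/k)^{r/2}. \tag{14}$$

For $y\in\Gamma$, the identity $q(x)e^{-f(x)+f(y)}=e^{f(y)}p^*(x)$ gives

$$\int\big|q(x)e^{-\bar Y(x,y)}-e^{f(y)}p^*(x)\big|dx\le C\int_\Gamma e(x,y)\,dq(x)+Cq(\Gamma^c)+Cp^*(\Gamma^c).$$

Since $e^{f(y)}\ge e^{-2}$, normalizing bounds $\mathrm{TV}(\nu_y,p^*)$ by $e^2$ times the left side. Combining this with (12)–(14), we obtain

$$\mathrm{TV}(\nu,p^*)\le CJ+C(N/k)^{r/2}.$$

On $\{f\le2\}$ we have $\nu\le Cp^*$, so $h(\nu,p^*)\le C|\nu-p^*|$. On $\{f>2\}$, the bound $\nu\le Cq$ gives $h(\nu,p^*)\le Cqf$. Using (12) again,

$$\mathrm{KL}(\nu\|p^*)\le CJ+C(N/k)^{r/2}.$$

Averaging over $q$ and using the convexity of KL completes the proof. ∎

### D. Proof of Theorem 4

Constants here may depend on $d$. Fix a smooth $\psi\ge0$, supported in the unit ball, with $\|\nabla^2\psi\|_{\rm op}\le1/2$ and $\psi\ge c_3>0$ on the ball of radius $1/2$. Set

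$$z=k^{-1/(d-1)},\qquad W(w)=z^2\psi\big((w-e_1)/z\big),\qquad\eta=c_3z^2,\qquad\varepsilon=\frac{\eta}{32k}.$$

Use the null instance and instance (9) with this $W$ and $\varepsilon$. In both, $E_i=E/n$ and $\frac12I_d\preceq\nabla^2E\preceq\frac32I_d$. Since $p_i=2/n$, we also have $\xi\equiv0$. This proves the first property.

Let $A$ be the ball of radius $z/2$ about $e_1$. Then $a=\gamma(A)\asymp z^d$. For large $k$, the alternative posterior gives $A$ mass at most

$$\frac{ae^{-\eta}}{1-Cz^{d+2}}\le ae^{-\eta/2}.$$

As in the proof of Theorem 1, every algorithm satisfies $\nu_1\ge(1-\eta/16)\nu_0$. Lemma 1 gives error at least $cz^{d+4}=ck^{-1-5/(d-1)}$, which is the third property.

It remains to bound the noise along (1) in the alternative instance. Let $U$ be the ball of radius $z$ about $e_1$. Couple the two runs using the same initial samples, gossip and Gaussian increments. Each evaluation point of the null run has a rotation-invariant law, so it lies in $U$ with probability at most $Cz^{d-1}$. The null run is independent of the variables $X$.

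The runs agree up to the first evaluation that has $X=1$ and takes place in $U$. Fix one of the $2kT$ evaluations, and suppose that it has $X=1$ and takes place in $U$ in the alternative run. Then this evaluation or an earlier one has $X=1$ and takes place in $U$ in the null run. At most $T$ candidates share the fixed evaluation's mini-batch, and the others use independent mini-batches. A union bound gives

$$\mathbb P(X=1,\ w\in U)\le(T\varepsilon+2kT\varepsilon^2)\,Cz^{d-1}\le CT\varepsilon z^{d-1}.$$

The noise vanishes outside $U$. Inside $U$, its norm is at most $z$ if $X=0$ and at most $z/\varepsilon$ if $X=1$. Therefore

$$\mathbb E\|\zeta_i\|^2\le z^2+CTz^{d+1}/\varepsilon\le1+CTkz^{d-1}=1+CT.$$

This proves the second property. ∎

### E. Useful Lemmas

**Lemma 1.** *Let $\eta>0$ and $\theta=\min(\eta,1)$. Suppose that probability measures $p_0,p_1,\nu_0,\nu_1$ and a set $A$ satisfy*

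$$p_0(A)=a,\qquad p_1(A)\le ae^{-\eta/2},\qquad\nu_1(A)\ge(1-\theta/16)\nu_0(A)-\theta a/16.$$

*Then at least one of the following holds:*

*(i) $\nu_0(A)<(1-\theta/8)a$ and $\mathrm{KL}(\nu_0\|p_0)\ge ca\theta^2$;*

*(ii) $\mathrm{KL}(\nu_1\|p_1)\ge ca\theta\eta$.*

**Proof:** Data processing gives $\mathrm{KL}(\nu\|\mu)\ge h(\nu(A),\mu(A))$. Also $h(x,y)\ge(x-y)^2/(2\max(x,y))$. These facts give (i) whenever $\nu_0(A)<(1-\theta/8)a$.

Otherwise $\nu_1(A)\ge(1-\theta/4)a>ae^{-\eta/2}$. By monotonicity and homogeneity of $h$,

$$\mathrm{KL}(\nu_1\|p_1)\ge a\,h(1-\theta/4,e^{-\eta/2}).$$

For $\eta\le1$ the two arguments differ by at least $\eta/8$, so $h\ge\eta^2/128$. For $\eta\ge1$, the ratio $h(3/4,e^{-\eta/2})/\eta$ is positive and continuous, and it tends to $3/8$. Hence (ii) holds. ∎

**Lemma 2.** *Let $\mu$ satisfy LSI with $\rho=1$. Let $\varphi\ge0$ be locally Lipschitz with $\mu(\varphi>0)\le b\le1/2$. Then:*

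*(i) $\log(1/b)\int\varphi^2d\mu\le2\int\|\nabla\varphi\|^2d\mu$;*

*(ii) $\int\varphi^rd\mu\le r^r\int\|\nabla\varphi\|^rd\mu$ for $r\ge2$;*

*(iii) if $\varphi\ge1$ on $A$, then $\mu(A)\log(1+1/\mu(A))\le4\int\|\nabla\varphi\|^2d\mu$.*

**Proof:** By truncation we may assume that $\varphi$ is bounded. Jensen's inequality on $\{\varphi>0\}$ gives $\operatorname{Ent}_\mu(\varphi^2)\ge\log(1/b)\int\varphi^2d\mu$, which proves (i). Applying (i) to $\varphi^{r/2}$ and using Hölder's inequality proves (ii).

For (iii), use the entropy inequality

$$\int\varphi^2g\,d\mu\le\operatorname{Ent}_\mu(\varphi^2)+\int\varphi^2d\mu\cdot\log\int e^gd\mu$$

with $g=\log(1+1/\mu(A))\mathbf 1_A$. Here $\int e^gd\mu=2$. By LSI and (i), each term on the right is at most $2\int\|\nabla\varphi\|^2d\mu$. ∎

The LSI for $p$ bounds $\mathrm{KL}(q\|p)$ by a Fisher information integrated against $q$. The next lemma replaces $q$ by $\min(p,q)$, which is the weight available in (10).

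**Lemma 3.** *Let $p$ and $q$ satisfy LSI with $\rho=1$, let $\nabla\log p$ and $\nabla\log q$ be $\kappa$-Lipschitz with $\kappa\ge1$, and suppose that $\mathrm{TV}(p,q)\le1/8$. Define*

$$f=\log\frac qp,\qquad J_r(p,q)=\int\|\nabla f\|^r\min(p,q),\qquad\Phi(x)=x\Big(1+\frac{\kappa}{\log^2(e+1/x)}\Big).$$

*Then, for every $r\ge2$, with $C_r$ depending only on $r$,*

$$p(|f|>2)+q(|f|>2)+\int_{f>2}f\,dq\le C_r\kappa J_r, \tag{15}$$

*and*

$$\mathrm{KL}(q\|p)\le C\,\Phi(J_2). \tag{16}$$

**Proof:** *Mass where the densities differ.* Since $(1-e^{-1})q(f>1)\le1/8$, we have $q(f>1)\le1/5$. Take $\varphi=\min\{1,(f-1)_+\}$. On $\{f\le2\}$ we have $q\le e^2\min(p,q)$, so $\int\|\nabla\varphi\|^rdq\le e^2J_r$. Lemma 2 gives

$$q(f>2)\le C_rJ_r,\qquad q(f>2)\log\Big(1+\frac1{q(f>2)}\Big)\le CJ_2. \tag{17}$$

By symmetry, $p(f<-2)\le C_rJ_r$. Since $p\le q$ on $\{f>2\}$ and $q\le p$ on $\{f<-2\}$,

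$$p(|f|>2)+q(|f|>2)\le C_rJ_r. \tag{18}$$

*Height of $f$ on that set.* For $t>0$, let $D$ be the distance to the closed set $\{f\le2,\ \|\nabla f\|\le t\}$. By Markov's inequality,

$$b:=q(D>0)\le q(f>2)+e^2J_r/t^r. \tag{19}$$

Suppose that $0<b\le1/2$; if $b=0$, the integral below vanishes. Since $\|\nabla D\|\le\mathbf 1_{\{D>0\}}$ almost everywhere, Lemma 2(i) gives $\int D^2dq\le2b/\log(1/b)$. The gradient of $f$ is $2\kappa$-Lipschitz, so expansion at a nearest point of the closed set gives $f\le2+tD+\kappa D^2$. By Cauchy–Schwarz,

$$\int_{f>2}f\,dq\le b\Big(2+t\sqrt{\frac{2}{\log(1/b)}}+\frac{2\kappa}{\log(1/b)}\Big). \tag{20}$$

First take $t^r=\max(1,36J_r)$. Then (17) and (19) give $b\le C_rJ_r$ and $b\le1/5+e^2/36<1/2$. If $t>1$, then $bt\le t^r=36J_r$. Thus (20) is at most $C_r\kappa J_r$, and (15) follows from (18).

Next take $r=2$, write $J=J_2$, and suppose that $J$ is below a small absolute constant. Put $\ell=\log(1/J)$ and $t=\sqrt\ell$. The two inequalities in (17) give $q(f>2)\le CJ/\ell$. By (19), $b\le CJ/\ell$, so $\log(1/b)\ge\ell/2$. Now (20) yields

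$$\int_{f>2}f\,dq\le\frac{CJ}{\ell}\Big(1+\frac\kappa\ell\Big)\le C\Phi(J). \tag{21}$$

For larger $J$ we have $\Phi(J)\ge c\kappa J$, so the final bound in (21) follows from (15).

*The remaining region.* Let $\bar f$ be $f$ clipped to $[-2,2]$, and put $\beta=\int\bar f\,dq$. The Poincaré inequality gives $\operatorname{Var}_q\bar f\le e^2J$. Since $qe^{-f}=p$, (18) gives $\int e^{-\bar f}dq=1+O(J)$. Taylor expansion about $\beta$ gives $\int e^{-\bar f}dq=e^{-\beta}+O(J)$. As $|\beta|\le2$, it follows that $\beta^2\le2|\beta|\le CJ$. Therefore $\int\bar f^2dq\le CJ$.

Finally, $h(q,p)$ is at most $qf$ on $\{f>2\}$, at most $p$ on $\{f<-2\}$, and at most $Cq\bar f^2$ elsewhere. Integrating and using (18) and (21) proves (16). ∎
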